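\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{exm}{Example}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\op}{o_{\mathrm p}}
\newcommand{\Op}{O_{\mathrm p}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\AVar}{AVar}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
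\DeclareMathOperator{\dv}{div}
\DeclarePairedDelimiter{\ang}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{Uniform efficiency of Stein's method of moments:\\A zero--one law via flag manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study when Stein's method of moments reaches the Cram\'er--Rao bound uniformly over the parameter space.
For the linear exponential family on any real flag manifold, we construct an estimator that is asymptotically efficient uniformly over all parameter values, however concentrated or ill-conditioned.
This covers the von Mises--Fisher, Bingham, matrix Bingham and matrix Langevin distributions.
The estimator needs neither the normalizing constant nor samples from the model.
For invariant families on compact symmetric spaces, we obtain a zero--one law: the supremum of the worst-case efficiency over finite sets of analytic test functions is one for flag families and zero for all others.
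Finally, for the Bingham distribution in $\R^p$, we show that the worst-case efficiency of score matching has exact order $1/p$, and that an explicit reweighting raises it to an absolute constant.
\end{abstract}

\section{Introduction}
We consider exponential families
\begin{equation}\label{eq:model}
q_\theta(x)=\frac{1}{Z(\theta)}\exp\ang{\theta,t(x)},\qquad\theta\in\R^d,
\end{equation}
on a compact Riemannian manifold $M$.
The standard models for directions, axes, frames and subspaces have this form.
Their normalizing constants are special functions, often of a matrix argument, which makes the maximum likelihood estimator (MLE) hard to compute.

Score matching \citep{Hyvarinen2005,Mardia2016} and Stein's method of moments (SMoM; \citealp{Ebner2025}) avoid $Z(\theta)$.
\citet{Nagai2026a} characterized the efficiency of score matching through the Wasserstein score functions.
They reduced its variance by adding finitely many test functions, and remarked that the variance approaches the efficiency bound as more are added.
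These statements concern one fixed parameter.
However, the test functions are chosen without knowing $\theta$, and $\theta$ may have components of very different magnitudes.
We therefore ask whether one finite set of test functions can be nearly efficient at \emph{every} $\theta$.

In this paper, we answer this question affirmatively for all real flag manifolds.
We first prove a finite-sample bound for score matching whose constants do not depend on $\theta$ (Theorem~\ref{thm:sm}).
Using score matching as a pilot, we construct an SMoM estimator that attains the Cram\'er--Rao bound uniformly over $\R^d$ (Theorem~\ref{thm:efficient}).
On compact symmetric spaces we prove the converse: for every other invariant family, any finite set of analytic test functions has worst-case efficiency zero (Theorem~\ref{thm:zeroone}).

These results hold for a fixed manifold.
For the Bingham distribution, we also determine the effect of the dimension.
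Score matching loses a factor of order $p$ in the worst case, whereas test functions built from the sample scatter matrix lose only an absolute constant (Theorem~\ref{thm:bingham}).

\subsection{Literature review and contributions}
\citet{Mardia2016} computed the efficiency of score matching for the von Mises distribution and reported values of at least $78\%$.
\citet{Fischer2024} developed SMoM on spheres and compared its asymptotic variance numerically with that of the MLE for the von Mises--Fisher concentration.
Both calculations involve a single concentration parameter.
\citet{Koehler2023} bounded the variance of score matching through the Poincar\'e constant, and showed that sparse cuts can make it inefficient.
\citet{Pabbaraju2023} obtained polynomial bounds for polynomial exponential families.
The constants in these bounds depend on the size of the parameter.
Our argument treats each scale of $\theta$ separately, which removes this dependence.

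The optimal combination of moment conditions is due to \citet{Hansen1982}.
It is efficient at a fixed parameter when the score lies in their closed span \citep{Carrasco2014}.
\citet{Kume2026} applied this framework to SMoM, and \citet{Nagai2026b} characterized exact efficiency for a class of scoring rules.
\citet{Uehara2020} obtained efficiency at a fixed parameter using a nonparametric density estimator.
Our contribution is uniformity over the whole unbounded parameter space, together with its classification on symmetric spaces.

We borrow two ideas from geometry.
The critical sets of linear functions on flag manifolds are described by \citet{DKV1983}.
The geometric step in Theorem~\ref{thm:zeroone} adapts the theory of tight immersions \citep{Kuiper1970,Kelly1972} and uses a theorem of \citet{Ferus1980}.

\subsection{Organization}
Section~\ref{sec:prelim} defines the efficiency of a set of test functions.
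Section~\ref{sec:main} gives the uniformly efficient estimator and the zero--one law.
Section~\ref{sec:bingham} treats the dependence on the dimension, and Section~\ref{sec:concl} concludes.
The proofs omitted from the main text are in Appendices~\ref{app:sm}--\ref{app:bingham}.

\section{Preliminaries}\label{sec:prelim}
Let $M$ be a compact connected real-analytic Riemannian manifold without boundary.
Let $t\colon M\to\R^d$ be analytic, with image contained in no affine hyperplane.
We write $f_\xi\coloneqq\ang{\xi,t}$.
The Fisher information $I=I(\theta)$ is the covariance matrix of $t$, and
\[
z=z_\theta\coloneqq I^{-1/2}(t-\E_\theta t)
\]
is the standardized score.
The average over an i.i.d.\ sample of size $n$ from $q_\theta$ is denoted by $\Pn$, and $\norm{\cdot}_s$ is the norm of $L^s(q_\theta)$.
Positive constants $c,C$ may change from line to line but never depend on $\theta$ or $n$.
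We write $a\asymp b$ for $cb\le a\le Cb$.

A test function is a vector field $v$ on $M$, and $vg$ is the derivative of a function $g$ along $v$.
The Stein operator is $\A_\theta v\coloneqq\dv v+vf_\theta$.
Integration by parts gives
\begin{equation}\label{eq:ibp}
\E_\theta[g\,\A_\theta v]=-\E_\theta[vg].
\end{equation}
An SMoM estimator solves $\Pn\A_\theta v_j=0$ for $d$ test functions $v_j$.
Score matching uses the space $\F_\SM\coloneqq\{\nabla f_\xi\mid\xi\in\R^d\}$.
Its asymptotic variance is $G^{-1}UG^{-1}$, where
\[
G(\xi,\eta)\coloneqq\E_\theta\ang{\nabla f_\xi,\nabla f_\eta},\qquad
U(\xi,\eta)\coloneqq\E_\theta[(\A_\theta\nabla f_\xi)(\A_\theta\nabla f_\eta)].
\]

\begin{dfn}
The efficiency of a finite-dimensional space $\F$ of test functions is
\[
\eff(\F,\theta)\coloneqq\min_{\xi\ne0}\ \sup_{v\in\F}\ \Corr_\theta(f_\xi,\A_\theta v)^2,
\]
where the correlation with the zero function is zero.
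\end{dfn}

By \eqref{eq:ibp}, the inverse asymptotic variance of an SMoM estimator is the covariance of the projection of the score onto the span of its estimating functions.
Hence, if its test functions span $\F$, then $\eff(\F,\theta)$ is the largest number $a$ with $a\AVar[\hat\theta]\preceq I^{-1}$.
For a larger space $\F$, it is the corresponding number for the best choice of $d$ test functions in $\F$, a choice that may depend on $\theta$.

\section{Main results}\label{sec:main}

\subsection{Score matching on flag manifolds}
\begin{dfn}
Let $\fg=\fk\oplus\fp$ be a Cartan decomposition of a real semisimple Lie algebra without compact ideals.
Equip $\fp$ with the Killing form, and let $K$ be the compact connected group generated by $\exp(\ad\fk)$.
An orbit $M=Ke\subset\fp$ with the induced metric is a \emph{real flag manifold}.
If $M$ lies in no affine hyperplane, we call \eqref{eq:model} with $t(x)=x$ a \emph{flag family}.
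\end{dfn}

\begin{exm}[Classical directional models]
For $\fg=\mathfrak{so}(p,k)$, we have $\fp=\R^{p\times k}$.
The Stiefel manifold ($k<p$) and $SO(p)$ ($k=p\ge3$) are orbits.
They give the matrix Langevin family $\exp\tr(\theta^\top X)$, which is the von Mises--Fisher family if $k=1$.

For $\fg=\mathfrak{sl}(p,\R)$, the space $\fp$ consists of the traceless symmetric matrices and $\fk$ of the skew-symmetric ones.
The Grassmann manifolds are orbits, and give the matrix Bingham family $\exp\tr(X^\top\theta X)$ through the sufficient statistic $XX^\top$.
The case $k=1$ is the Bingham family.
The other orbits give $\exp\tr(BX^\top\theta X)$ with $B$ known, and $\mathfrak{sl}(p,\mathbb C)$ gives the complex Bingham family.
\end{exm}

The following theorem shows that score matching is a reliable pilot at every parameter.
Its proof is in Appendix~\ref{app:sm}.

\begin{thm}\label{thm:sm}
For every flag family, $\inf_\theta\eff(\F_\SM,\theta)>0$.
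Moreover, for all $\theta\in\R^d$, $\varepsilon\in(0,1)$ and $n\ge C\log(2/\varepsilon)$, with probability at least $1-\varepsilon$ the estimator $\hat\theta_\SM$ exists and
\[
|I^{1/2}(\hat\theta_\SM-\theta)|^2+\mathrm{KL}(q_\theta\,\|\,q_{\hat\theta_\SM})\le\frac{C\log(2/\varepsilon)}{n}.
\]
\end{thm}

\subsection{Attaining the efficiency bound uniformly}
We next remove the remaining constant loss.
Each $\zeta\in\fk$ defines an infinitesimal rotation $V_\zeta(x)\coloneqq[\zeta,x]$ of $M$, which is divergence-free.
Given a degree $D\ge1$, we proceed as follows.
\begin{enumerate}
\item Let $\hat I$ be the sample covariance of $x$, and put $\hat z\coloneqq\hat I^{-1/2}(x-\Pn x)$.
Choose a basis $(\hat\zeta_i)$ of $\fk$ that is orthonormal for $\zeta\mapsto\Pn|\hat I^{-1/2}V_\zeta|^2$.
\item Take the test functions $\hat z_{b_1}\cdots\hat z_{b_k}V_{\hat\zeta_i}$ for all $i$, all $0\le k\le D$ and all ordered tuples $(b_1,\dots,b_k)$.
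Let $\hat\psi_\theta$ be the vector of their images under $\A_\theta$.
\item Define
\[
\hat\theta_D\coloneqq\arg\min_\theta\,(\Pn\hat\psi_\theta)^\top\hat W(\Pn\hat\psi_\theta),\qquad
\hat W\coloneqq\Big(\Pn\hat\psi_{\hat\theta_\SM}\hat\psi_{\hat\theta_\SM}^\top+D^{-1}\Id\Big)^{-1}.
\]
\end{enumerate}
Since $\hat\psi_\theta$ is affine in $\theta$, the last step is a linear system.
We set $\hat\theta_D=0$ if a required matrix is singular.
The span $\F_D$ of these test functions does not depend on the data.

\begin{thm}[Uniform efficiency]\label{thm:efficient}
For every flag family,
\[
\lim_{D\to\infty}\ \inf_{\theta\in\R^d}\eff(\F_D,\theta)=1.
\]
If $D_n\to\infty$ sufficiently slowly, then $\hat\theta\coloneqq\hat\theta_{D_n}$ satisfies, for every $\varepsilon>0$,
\begin{equation}\label{eq:uniform}
\sup_{\theta\in\R^d}\mathrm P_\theta\Big(\big|\sqrt n\,I(\theta)^{1/2}(\hat\theta-\theta)-\sqrt n\,\Pn z_\theta\big|>\varepsilon\Big)\to0 .
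\end{equation}
In particular, $\sqrt n\,I^{1/2}(\hat\theta-\theta)\rightsquigarrow N(0,\Id)$ and $n(\hat\theta-\theta)^\top\hat I(\hat\theta-\theta)\rightsquigarrow\chi^2_d$ uniformly in $\theta\in\R^d$.
\end{thm}

\begin{remark}[Meaning of the uniformity]
The true parameter may depend on $n$ arbitrarily.
Its eigenvalues may diverge at different rates, and its eigenvalue gaps may vanish.
The resulting confidence ellipsoids have uniformly correct asymptotic coverage and are computed without $Z(\theta)$.
\end{remark}

To prove Theorem~\ref{thm:efficient}, we need the population version of the construction.
Replace $\hat z$ by $z_\theta$, and $(\hat\zeta_i)$ by an orthonormal basis $(\zeta_i)$ for
\[
Q(\zeta)\coloneqq\E_\theta|I^{-1/2}V_\zeta|^2 .
\]
Let $(v_\alpha)$ be the resulting test functions and $\psi\coloneqq(\A_\theta v_\alpha)_\alpha$. Put
\begin{equation}\label{eq:ridge}
\rho_D\coloneqq\sup_\theta\ \sup_{|u|=1}\ \min_{a}\Big\{\E_\theta(u^\top z+a^\top\psi)^2+|a|^2/D\Big\}.
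\end{equation}
The Wasserstein score functions solve $\A_\theta\nabla\Phi=-u^\top z$.
The next lemma says that polynomial test functions solve this equation approximately, uniformly in $\theta$.
Its proof is in Appendix~\ref{app:approx}.

\begin{lem}\label{lem:approx}
For every flag family, $\E_\theta e^{c|z|}\le C$, $\Var_\theta f_\theta\le C$, and $\rho_D\to0$ as $D\to\infty$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
The first assertion follows from $\eff(\F_D,\theta)\ge1-\rho_D$.
Fix $D$ with $\rho_D\le1/2$.
All stochastic orders below are uniform in $\theta$.

In the coordinate $z$, the field $V_\zeta$ is affine, and $Q(\zeta)$ is the sum of the squares of its coefficients.
By Lemma~\ref{lem:approx}, $f_\theta-\E_\theta f_\theta$ is linear in $z$ with bounded coefficients.
Hence the entries of $\psi$ and of $J\coloneqq(v_\alpha z_b)_{\alpha,b}$ are polynomials in $z$ with bounded coefficients.
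Also, each sample moment of $z$ differs from its expectation by $\Op(n^{-1/2})$.

An orthogonal transformation of $\hat z$ or of the basis $(\hat\zeta_i)$ multiplies $\hat\psi_\theta$ by an orthogonal matrix, so it does not change $\hat\theta_D$.
The sample covariance of $z$ is $\Id+\op(1)$, and the quadratic form in step~1 is $(1+\op(1))Q$.
By polar decomposition, we may therefore assume that the sample test functions are obtained from $(v_\alpha)$ by a matrix $\Id+\op(1)$.
For $h=I^{1/2}(\theta'-\theta)$, this gives
\[
\hat\psi_{\theta'}=(\Id+\op(1))(\psi+Jh).
\]
Theorem~\ref{thm:sm} now yields $\hat W=W+\op(1)$, where $W\coloneqq(\E_\theta\psi\psi^\top+D^{-1}\Id)^{-1}$.

By \eqref{eq:ibp}, $\bar J\coloneqq\E_\theta J=-\E_\theta\psi z^\top$.
Put $H\coloneqq\bar J^\top W\bar J$.
The minimum in \eqref{eq:ridge} is attained at $a=W\bar Ju$ and equals $1-u^\top Hu$.
Thus $(1-\rho_D)\Id\preceq H\preceq\Id$, and the centered function $r\coloneqq z+\bar J^\top W\psi$ satisfies $\E_\theta|r|^2\le d\rho_D$.
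Solving the linear system in step~3, we obtain
\[
\sqrt n\,I^{1/2}(\hat\theta_D-\theta)=-H^{-1}\bar J^\top W\sqrt n\,\Pn\psi+\op(1)=H^{-1}\sqrt n\,\Pn(z-r)+\op(1).
\]
The difference between the last main term and $\sqrt n\,\Pn z$ has second moment at most $16d\rho_D$.
Letting $n\to\infty$ and then $D\to\infty$, a diagonal argument gives \eqref{eq:uniform}.
The central limit theorem for $\sqrt n\,\Pn z$ is uniform because the third moments of $z$ are bounded.
Finally, $I^{-1/2}\hat II^{-1/2}=\Id+\op(1)$, which completes the proof.
\end{proof}

\subsection{A zero--one law on symmetric spaces}
Let $M$ be a compact connected Riemannian symmetric space with geodesic symmetries $s_x$.
We call the family \eqref{eq:model} \emph{invariant} if $t$ is an isometric immersion and $t\circ s_x=R_x\,t$ for orthogonal matrices $R_x$.
If $M$ is irreducible, this covers every family \eqref{eq:model} that is closed under isometries, such as the spherical models of \citet{Beran1979}.
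Indeed, take for $t$ an $L^2(M)$-orthonormal basis of the centered statistics.
The metric induced by $t$ is then invariant, hence a constant multiple of the given metric.

The following theorem shows that the construction above succeeds whenever any finite set of analytic test functions has bounded loss.
Its proof is in Appendix~\ref{app:zeroone}.

\begin{thm}[Zero--one law]\label{thm:zeroone}
For an invariant family on a compact symmetric space, put
\[
\eff^*\coloneqq\sup_\F\ \inf_{\theta\in\R^d}\eff(\F,\theta),
\]
where $\F$ ranges over the finite-dimensional spaces of analytic test functions.
The following are equivalent:
\begin{enumerate}
\item $\eff^*>0$;
\item $\eff^*=1$;
\item $\inf_\theta\eff(\F_\SM,\theta)>0$;
\item no $f_\xi$ with $\xi\ne0$ has both gradient and Hessian equal to zero at a point;
\item up to a rigid motion, $t$ is a Riemannian covering of a real flag manifold.
\end{enumerate}
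\end{thm}

\begin{exm}[Spheres, tori and groups]
On $\mathbb S^{p-1}$ with $p\ge3$, the statistics span a sum of spaces $\mathcal H_l$ of spherical harmonics.
Condition~4 forces $d\le(p-1)(p+2)/2=\dim\mathcal H_2$, and $\dim\mathcal H_l$ is strictly increasing.
Thus $\eff^*=1$ for the von Mises--Fisher and Bingham families, and $\eff^*=0$ for all others, including the Fisher--Bingham family.

The full bivariate von Mises family contains the statistic $(1-\cos x_1)(1-\cos x_2)$, so $\eff^*=0$.
The linear family on $SO(3)$ has $\eff^*=1$.
That on $SU(3)$ has $\eff^*=0$, because $\operatorname{Im}\tr x$ vanishes to third order at the identity.
\end{exm}

\begin{remark}[Random networks]
The $\tanh$ networks used by \citet{Nagai2026a} are analytic.
If condition~4 fails, their improved estimator therefore has worst-case efficiency zero for any fixed networks, even with exact expectations.
\end{remark}

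\section{Dependence on the dimension}\label{sec:bingham}
In this section, we consider the Bingham family $q_\theta(x)\propto\exp(x^\top\theta x)$ on $\mathbb S^{p-1}$.
The parameter is a symmetric matrix modulo multiples of $\Id$, and $f_\xi=x^\top\xi x$.
With $S\coloneqq\E_\theta xx^\top$, define
\begin{equation}\label{eq:white}
v_\xi(x)\coloneqq(x^\top Sx)\,S\xi x-(x^\top S\xi x)\,Sx,\qquad\F_S\coloneqq\{v_\xi\mid\xi=\xi^\top\}.
\end{equation}
This is score matching with the matrix weight $(x^\top Sx)S-Sxx^\top S$, in the sense of \citet{Barp2019}.
In practice $S$ is replaced by $\Pn xx^\top$, and the estimator solves one linear system.
The replacement does not affect the asymptotic variance, because the $v_\xi$ are cubic fields whose coefficients are continuous in $S$.

\begin{thm}\label{thm:bingham}
There is an absolute constant $c>0$ such that, for every $p\ge2$,
\[
\frac cp\le\inf_\theta\eff(\F_\SM,\theta)\le\frac2p
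\qquad\text{and}\qquad
\inf_\theta\eff(\F_{S(\theta)},\theta)\ge c.
\]
\end{thm}

Thus the gain from improving score matching is bounded in each dimension but can be of order $p$, and \eqref{eq:white} captures this gain up to an absolute constant.
The proof is in Appendix~\ref{app:bingham}.

\section{Conclusion}\label{sec:concl}
We showed that SMoM attains the Cram\'er--Rao bound uniformly over the parameter space of every flag family (Theorem~\ref{thm:efficient}).
Among invariant families on symmetric spaces, these are the only ones for which finitely many analytic test functions have bounded loss (Theorem~\ref{thm:zeroone}).
For the Bingham family, we found the order of the worst-case loss of score matching and removed its dependence on the dimension (Theorem~\ref{thm:bingham}).

Three questions remain open.
Lemma~\ref{lem:approx} is proved by compactness and gives no rate for $D_n$.
The converse is proved for symmetric spaces, not for all homogeneous spaces.
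We have not determined the dependence on the dimension for frames and subspaces of higher rank.

\begin{thebibliography}{99}\small
\bibitem[Barp et al.(2019)]{Barp2019} Barp, A., Briol, F.-X., Duncan, A., Girolami, M. and Mackey, L. (2019). Minimum Stein discrepancy estimators. \emph{NeurIPS} 32.
\bibitem[Beran(1979)]{Beran1979} Beran, R. (1979). Exponential models for directional data. \emph{Ann. Statist.} 7, 1162--1178.
\bibitem[Bobkov(2000)]{Bobkov2000} Bobkov, S. G. (2000). Remarks on the growth of $L^p$-norms of polynomials. \emph{Lecture Notes in Math.} 1745, 27--35.
\bibitem[Carbery and Wright(2001)]{Carbery2001} Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 233--248.
\bibitem[Carrasco and Florens(2014)]{Carrasco2014} Carrasco, M. and Florens, J.-P. (2014). On the asymptotic efficiency of GMM. \emph{Econometric Theory} 30, 372--406.
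\bibitem[Duistermaat et al.(1983)]{DKV1983} Duistermaat, J. J., Kolk, J. A. C. and Varadarajan, V. S. (1983). Functions, flows and oscillatory integrals on flag manifolds and conjugacy classes in real semisimple Lie groups. \emph{Compositio Math.} 49, 309--398.
\bibitem[Ebner et al.(2025)]{Ebner2025} Ebner, B., Fischer, A., Gaunt, R. E., Picker, B. and Swan, Y. (2025). Stein's method of moments. \emph{Scand. J. Statist.}
\bibitem[Eschenburg and Heintze(1995)]{EH1995} Eschenburg, J.-H. and Heintze, E. (1995). Extrinsic symmetric spaces and orbits of $s$-representations. \emph{Manuscripta Math.} 88, 517--524.
\bibitem[Ferus(1980)]{Ferus1980} Ferus, D. (1980). Symmetric submanifolds of Euclidean space. \emph{Math. Ann.} 247, 81--93.
\bibitem[Fischer et al.(2024)]{Fischer2024} Fischer, A., Gaunt, R. E. and Swan, Y. (2024). Stein's method of moments on the sphere. arXiv:2407.02299.
\bibitem[Hansen(1982)]{Hansen1982} Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50, 1029--1054.
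\bibitem[Hyv\"arinen(2005)]{Hyvarinen2005} Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6, 695--709.
\bibitem[Kelly(1972)]{Kelly1972} Kelly, E. F. (1972). Tight equivariant imbeddings of symmetric spaces. \emph{J. Differential Geom.} 7, 535--548.
\bibitem[Kent(1994)]{Kent1994} Kent, J. T. (1994). The complex Bingham distribution and shape analysis. \emph{J. R. Statist. Soc.} B 56, 285--299.
\bibitem[Klartag(2009)]{Klartag2009} Klartag, B. (2009). A Berry--Esseen type inequality for convex bodies with an unconditional basis. \emph{Probab. Theory Related Fields} 145, 1--33.
\bibitem[Knapp(2002)]{Knapp2002} Knapp, A. W. (2002). \emph{Lie Groups Beyond an Introduction}, 2nd ed. Birkh\"auser.
\bibitem[Koehler et al.(2023)]{Koehler2023} Koehler, F., Heckett, A. and Risteski, A. (2023). Statistical efficiency of score matching: The view from isoperimetry. \emph{ICLR}. arXiv:2210.00726.
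\bibitem[Kuiper(1970)]{Kuiper1970} Kuiper, N. H. (1970). Minimal total absolute curvature for immersions. \emph{Invent. Math.} 10, 209--238.
\bibitem[Kume and Walker(2026)]{Kume2026} Kume, A. and Walker, S. G. (2026). On Stein's method of moments and generalized score matching. arXiv:2602.06482.
\bibitem[Mardia et al.(2016)]{Mardia2016} Mardia, K. V., Kent, J. T. and Laha, A. K. (2016). Score matching estimators for directional distributions. arXiv:1604.08470.
\bibitem[Nagai and Yano(2026a)]{Nagai2026a} Nagai, M. and Yano, K. (2026a). The geometry of Stein's method of moments: A canonical decomposition via score matching. arXiv:2603.12843.
\bibitem[Nagai and Yano(2026b)]{Nagai2026b} Nagai, M. and Yano, K. (2026b). A unified approach for estimation of unnormalized models via Stein operators. arXiv:2610.29510.
\bibitem[Pabbaraju et al.(2023)]{Pabbaraju2023} Pabbaraju, C., Rohatgi, D., Sevekari, A., Lee, H., Moitra, A. and Risteski, A. (2023). Provable benefits of score matching. arXiv:2306.01993.
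\bibitem[Uehara et al.(2020)]{Uehara2020} Uehara, M., Kanamori, T., Takenouchi, T. and Matsuda, T. (2020). A unified statistically efficient estimation framework for unnormalized models. \emph{AISTATS}.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:sm}}\label{app:sm}
The scales of $\theta$ determine a chain of submanifolds around which $q_\theta$ concentrates.
We estimate $I$, $G$ and $U$ from orders of vanishing along this chain.

\subsection{The chain of submanifolds}
We use the standard restricted root decomposition \citep[Chapters VI--VII]{Knapp2002}.
Extend the inner product to $\fg$ by minus the Killing form on $\fk$, so that $\ad x$ is symmetric for $x\in\fp$.
Fix a maximal abelian subspace $\fa\subset\fp$ and a closed Weyl chamber $\fa_+$.
Then $\fp$ is the orthogonal sum of $\fp_0\coloneqq\fa$ and the spaces $\fp_\gamma$, where $\gamma$ runs over the positive roots.
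Each $\xi\in\fp_\gamma$ with $\gamma\ne0$ has a partner $\xi'\in\fk$ such that
\[
[H,\xi]=\gamma(H)\xi',\qquad[H,\xi']=\gamma(H)\xi\qquad(H\in\fa).
\]
Every $K$-orbit meets $\fa_+$ exactly once.
By equivariance, we may assume $e,\theta\in\fa_+$.

Write $\theta=\sum_{i=1}^r\theta_i\omega_i$ in the basis dual to the simple roots, numbered so that $\theta_0\coloneqq0\le\theta_1\le\dots\le\theta_r$.
There are finitely many numberings, so we fix one.
For $0\le j\le r$, put
\[
T_j\coloneqq1+\theta_j,\qquad\Omega_j\coloneqq\sum_{i>j}\omega_i,\qquad\text{so that}\qquad\theta=\sum_{j=0}^{r-1}(\theta_{j+1}-\theta_j)\Omega_j .
\]
Let $K_j$ be the identity component of the stabilizer of $\Omega_j$, with Lie algebra $\fk_j$, and let $M_j\coloneqq K_je$.
Then $\{e\}=M_0\subset\dots\subset M_r=M$.
Let $\delta_j$ be the geodesic distance to $M_j$, with the conventions $M_{-1}=\emptyset$ and $\delta_{-1}=1$. Define
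\[
Y\coloneqq\sum_{j=0}^rT_j\delta_{j-1}^2\ge1,\qquad h(\gamma)\coloneqq\min\{j\mid\gamma(\Omega_j)=0\}.
\]

Choose an orthonormal basis $\xi_1,\dots,\xi_m$ of $T_eM=\bigoplus_{\gamma(e)>0}\fp_\gamma$ with $\xi_a\in\fp_{\gamma_a}$, and put $j_a\coloneqq h(\gamma_a)$.
The map
\[
x(u)\coloneqq\exp(u_1\ad\xi_1')\cdots\exp(u_m\ad\xi_m')\,e
\]
is a chart near $e$, with $\partial_ax(0)=-\gamma_a(e)\xi_a$.
In this chart, $M_j$ is given by $u_a=0$ for $j_a>j$.

\begin{lem}\label{lem:energy}
We have $f_{\Omega_j}(e)-f_{\Omega_j}\asymp\delta_j^2$ and $1+f_\theta(e)-f_\theta\asymp Y$.
\end{lem}
\begin{proof}
The first claim is classical \citep{DKV1983}; we recall the argument.
A maximizer $x$ of $f_{\Omega_j}$ commutes with $\Omega_j$.
An element of $K_j$ therefore moves it to a point of $\fa$ with $\gamma(x)\ge0$ for all positive roots vanishing at $\Omega_j$.
For $\xi\in\fp_\gamma$, the second derivative of $f_{\Omega_j}$ along $\exp(s\ad\xi')x$ is $-\gamma(\Omega_j)\gamma(x)|\xi|^2$.
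So $\gamma(x)\ge0$ for the other positive roots too, and $x=e$.
Thus the set of maximizers is $M_j$.
The Hessian at $e$ is $-\sum_a\gamma_a(\Omega_j)\gamma_a(e)u_a^2$, whose kernel is $T_eM_j$.
Invariance under $K_j$ and compactness give the first claim.

Hence $f_\theta(e)-f_\theta\asymp\sum_j(\theta_{j+1}-\theta_j)\delta_j^2$.
This sum is at most $Y$.
It is at least $\theta_{j+1}\delta_j^2$ for each $j$, because $\delta_0\ge\delta_1\ge\cdots$.
\end{proof}

We use one elementary inequality.
If $g$ ranges over a fixed finite-dimensional space of analytic functions on $\R$, then
\begin{equation}\label{eq:remez}
g(0)^2+\sigma^2g'(0)^2\le\frac C\sigma\int_{-\sigma}^\sigma g(s)^2\,\mathrm ds,\qquad0<\sigma\le1.
\end{equation}
Indeed, choose a basis $g_i(s)=s^{k_i}+O(s^{k_i+1})$ with distinct $k_i$.
The functions $\sigma^{-k_i}g_i(\sigma s)$ converge in $C^1[-1,1]$ to the linearly independent functions $s^{k_i}$ as $\sigma\to0$.
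So \eqref{eq:remez} follows from compactness of $[0,1]$.

\begin{lem}\label{lem:local}
We have $\E_\theta e^{cY}\le C$, and for all $\xi\in\fp$,
\begin{equation}\label{eq:second}
\E_\theta f_\xi^2\ge c\Big(\ang{\xi,e}^2+\sum_aT_{j_a}^{-1}\ang{\xi,\xi_a}^2\Big).
\end{equation}
\end{lem}
\begin{proof}
Put $\kappa\coloneqq\prod_aT_{j_a}^{-1/2}$.
Consider the box $|u_a|\le c_0T_{j_a}^{-1/2}$, with $c_0$ small and fixed.
Its volume is $\asymp\kappa$, and $Y\le C$ on it.

Near a point of $M_j\setminus M_{j-1}$, choose coordinates in which $M_j,\dots,M_r$ are nested coordinate subspaces.
Let $w_i$ be the block of coordinates added in passing from $M_{i-1}$ to $M_i$.
In a small neighborhood, $Y\ge c(T_j+\sum_{i>j}T_i|w_i|^2)$.
Since $T_i\le T_j$ for $i\le j$, the factor $e^{-cT_j}$ absorbs any fixed product of powers of these $T_i$.
Gaussian integration over a finite cover gives $\int_Me^{-cY}\le C\kappa$ for each fixed $c>0$.

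By Lemma~\ref{lem:energy}, we conclude that $Z(\theta)e^{-f_\theta(e)}\asymp\kappa$, that $\E_\theta e^{cY}\le C$ for small $c$, and that $q_\theta\ge c/\kappa$ on the box.
In each variable separately, $f_\xi(x(u))$ lies in the span of the matrix entries of $\exp(u_a\ad\xi_a')$.
Applying \eqref{eq:remez} successively to the variables gives \eqref{eq:second}.
\end{proof}

\subsection{A basis adapted to the chain}
The gradient $\nabla f_\xi(x)$ is the projection of $\xi$ onto $T_xM=[\fk,x]$, the orthogonal complement of $\ker(\ad x)$ in $\fp$.
The spectrum of $\ad x$ is constant on $M$.
Hence $|\nabla f_\xi(x)|\asymp|[x,\xi]|$, and $\nabla f_\xi(x)=P((\ad x)^2)\xi$ for a fixed polynomial $P$ with $P(0)=0$.

Let $N_j\subset\fp$ consist of the elements commuting with every point of $M_j$.
Then $\fp=N_{-1}\supset N_0\supset\dots\supset N_r=0$.
For $j\ge0$, an element of $\fg$ commutes with $M_j$ if and only if it commutes with $e$ and with all $\xi_a$ such that $j_a\le j$.
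Necessity follows by differentiation at $e$.
Conversely, such an element commutes with $\xi_a'=[e,\xi_a]/\gamma_a(e)$, hence with an open subset of $M_j$, and hence with $M_j$ by analyticity.

The span of $e$ and these $\xi_a,\xi_a'$ is invariant under $\ad\fa$.
So $N_j$ is invariant under $(\ad H)^2$ for $H\in\fa$, and is the sum of its intersections with the $\fp_\gamma$.
We can therefore choose an orthonormal basis $(\eta_b)$ of $\fp$ such that each $\eta_b$ lies in some $\fp_\gamma$ and in some $N_{l_b-1}\cap N_{l_b}^\perp$.
For this $\gamma$, put
\[
h_b\coloneqq h(\gamma),\quad k_b\coloneqq\max(l_b,h_b),\quad
A_b\coloneqq(T_{k_b}/T_{l_b})^{1/2}\ge1,\quad B_b\coloneqq(T_{k_b}T_{l_b})^{-1/2}.
\]
Write $f_b\coloneqq f_{\eta_b}$, $A\coloneqq\diag(A_b)$ and $B\coloneqq\diag(B_b)$.

\begin{lem}\label{lem:basis}
In this basis $G\succeq cAB$, and pointwise on $M$,
\[
|f_b-f_b(e)|\le CYB_b,\qquad|\A_\theta\nabla f_b|\le CYA_b,\qquad|\ang{\nabla f_a,\nabla f_b}|\le CYA_aB_b .
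\]
\end{lem}
\begin{proof}
Apply \eqref{eq:second} to the components of $x\mapsto[x,\xi]$.
For every $j\ge0$,
\[
G(\xi,\xi)\ge\frac c{T_j}\Big(|[e,\xi]|^2+\sum_{j_a\le j}|[\xi_a,\xi]|^2\Big)\ge\frac c{T_j}\operatorname{dist}(\xi,N_j)^2 .
\]
Summing over $j$ gives $G\succeq c\diag(T_{l_b}^{-1})=cAB$.
For the pointwise bounds, we use four facts.
\begin{enumerate}
\item[(a)] If $i\le j$, $g=0$ on $M_j$ and $\nabla g=0$ on $M_i$, then $|g|\le C\delta_i\delta_j\le CY(T_{i+1}T_{j+1})^{-1/2}$.
To see this, integrate $\nabla g$ along a shortest geodesic to $M_j$, on which $|\nabla g|\le C(\delta_i+\delta_j)\le C\delta_i$.
\item[(b)] If $\nabla g=0$ on $M_j$ and $v$ is tangent to $M_j$, then $vg$ and $\nabla(vg)$ vanish on $M_j$.
This holds because $\nabla_v\nabla g=0$ there.
\item[(c)] The gradient $\nabla f_b$ vanishes on $M_{l_b-1}$, and $f_b$ is constant on $M_{k_b-1}$.
The first statement is the definition of $l_b$, and it implies the second if $k_b=l_b$.
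Otherwise $M_{h_b-1}$ lies in the centralizer of $\Omega_{h_b-1}$, which is orthogonal to $\eta_b$.
\item[(d)] If $j\ge h_b$, then $\nabla f_b$ is tangent to $M_j$.
Indeed, for $x\in M_j$, both $x$ and $\eta_b$ commute with $\Omega_j$.
So $P((\ad x)^2)\eta_b=[x,\zeta]$ with $\zeta\in\fk_j$.
\end{enumerate}

The first bound follows from (a) and (c).
For the second, write
\[
\A_\theta\nabla f_b=\Delta f_b+\sum_j(\theta_{j+1}-\theta_j)\ang{\nabla f_{\Omega_j},\nabla f_b}.
\]
A term with $j\ge h_b$ is at most $CT_{j+1}\delta_j^2\le CY$ in absolute value, by (d), (b) and (a).
A term with $j<h_b$ is at most $CT_{j+1}\delta_j\delta_{l_b-1}\le CY(T_{j+1}/T_{l_b})^{1/2}\le CYA_b$.

For the third, put $g\coloneqq\ang{\nabla f_a,\nabla f_b}$.
If $k_a\ge k_b$, then $|g|\le C\delta_{l_a-1}\delta_{l_b-1}\le CY(T_{l_a}T_{l_b})^{-1/2}\le CYA_aB_b$.
Suppose $k_a<k_b$.
Then $g=0$ on $M_{k_b-1}$ by (c) and (d).
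If $l_b>k_a$, then $\nabla g=0$ on $M_{l_b-1}$ by (b) and (d), so (a) gives $|g|\le CYB_b$.
If $l_b\le k_a$, put $l\coloneqq\min(l_a,l_b)$.
Both gradients vanish on $M_{l-1}$, so $\nabla g=0$ there and $|g|\le CY(T_lT_{k_b})^{-1/2}$.
This is at most $CYA_aB_b$, because $\max(l_a,l_b)\le k_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sm}]
Lemmas~\ref{lem:local} and~\ref{lem:basis} give $I\preceq CB^2$ and $U\preceq CA^2$.
They also show that $R\coloneqq A^{-1}GB^{-1}$ has bounded entries and $\det R\ge c$.
Hence $R^{-1}$ is bounded, and
\begin{equation}\label{eq:sandwich}
I\succeq GU^{-1}G\succeq cBR^\top RB\succeq cB^2\succeq cI .
\end{equation}
This proves the first assertion.
Since $|B^{-1}(x-e)|\le CY$, it also gives
\begin{equation}\label{eq:zY}
|z|\le C(Y+\E_\theta Y)\le CY .
\end{equation}

Let $R_n$ be the sample version of $R$.
The score matching equations are
\[
R_nB(\hat\theta_\SM-\theta)=-A^{-1}\Pn(\A_\theta\nabla f_b)_b .
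\]
The summands of $R_n$ and of the right side are bounded by $CY$, and the latter are centered.
By Lemma~\ref{lem:local} and Bernstein's inequality, both $R_n-R$ and the right side have norm at most $C\sqrt{\log(2/\varepsilon)/n}$ with probability at least $1-\varepsilon$.
For $n/\log(2/\varepsilon)$ large, $R_n^{-1}$ is then bounded.
With \eqref{eq:sandwich}, this bounds $h\coloneqq I^{1/2}(\hat\theta_\SM-\theta)$ as claimed.
Finally, the Kullback--Leibler divergence equals $\log\E_\theta e^{\ang{h,z}}$, which is at most $C|h|^2$ for $|h|\le c$ by \eqref{eq:zY} and Lemma~\ref{lem:local}.
\end{proof}

\section{Proof of Lemma~\ref{lem:approx}}\label{app:approx}
The two moment bounds follow from \eqref{eq:zY} and Lemmas~\ref{lem:energy} and~\ref{lem:local}.
To prove $\rho_D\to0$, we show that every limit law of $z$ is carried by a single orbit of a limit group.
As before, we may take $\theta\in\fa_+$ with a fixed numbering.

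\paragraph{Step 1: rescaled rotations are bounded.}
Let $\zeta$ belong to a fixed basis of $\fk_j$, and let $|s|\le T_j^{-1/2}$.
The map $\exp(s\ad\zeta)$ preserves $\delta_i$ for $i\ge j$, and changes the other $\delta_i$ by at most $CT_j^{-1/2}$.
By \eqref{eq:zY}, $|z(\exp(s\ad\zeta)x)|\le CY(x)$.
Inequality \eqref{eq:remez} bounds the derivative at $s=0$ by $CT_j^{1/2}Y(x)$. Hence
\begin{equation}\label{eq:bernstein}
Q(T_j^{-1/2}\zeta)\le C|\zeta|^2\qquad(\zeta\in\fk_j).
\end{equation}

\paragraph{Step 2: they reach every point.}
Given $x\in M$, let $x_j$ be a nearest point of $M_j$, so that $x_0=e$ and $x_r=x$.
The points $x_{j-1},x_j$ lie in the compact orbit $M_j$, and their Euclidean distance is at most $2\delta_{j-1}(x)$.
So $x_j=\exp(\ad\zeta)x_{j-1}$ for some $\zeta\in\fk_j$ with $|\zeta|\le C\delta_{j-1}(x)$. Therefore
\begin{equation}\label{eq:reach}
x=\exp(T_r^{-1/2}\ad\zeta_r)\cdots\exp(T_1^{-1/2}\ad\zeta_1)\,e,\qquad\zeta_j\in\fk_j,\quad|\zeta_j|\le C\sqrt{Y(x)} .
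\end{equation}

\paragraph{Step 3: passage to the limit.}
Suppose that, along a sequence $D\to\infty$, there are $\theta_D$ and unit vectors $u_D$ for which the minimum in \eqref{eq:ridge} is at least $\varepsilon>0$.
Let $a_D$ be the minimizer, and put $g_D\coloneqq u_D^\top z+a_D^\top\psi$.
The minimum is at most one, and the normal equations read $\E[g_D\psi]=-a_D/D$. Thus
\begin{equation}\label{eq:residual}
\E g_D=0,\qquad\norm{g_D}_2\le1,\qquad|\E[g_D\psi]|\le D^{-1/2},\qquad\E[g_D\,u_D^\top z]\ge\varepsilon .
\end{equation}
Let $\mu_D$ and $\sigma_D$ be the images under $z$ of $q_{\theta_D}$ and $g_Dq_{\theta_D}$.
By Cauchy--Schwarz, $\mu_D$ and $|\sigma_D|$ have a uniformly bounded exponential moment.

Pass to a subsequence along which $\mu_D\to\mu$ and $\sigma_D\to\sigma$, weakly and in all moments.
We may also assume that $u_D\to u$, that $z(e)\to z_0$, and that $f_{\theta_D}-\E f_{\theta_D}$ converges to a linear function $\varphi$ of $z$.
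By \eqref{eq:bernstein}, we may assume that all fields $T_j^{-1/2}V_\zeta$ with $\zeta\in\fk_j$, written in the coordinate $z$, converge to affine fields on $\R^d$.

Let $V$ be one of these limit fields, and let $P$ be a fixed polynomial.
By \eqref{eq:bernstein}, $P(z)T_j^{-1/2}V_\zeta$ is a combination of the $v_\alpha$ with a bounded coefficient vector once $D\ge\deg P$.
So \eqref{eq:ibp} and \eqref{eq:residual} give
\begin{equation}\label{eq:limit}
\int(VP+P\,V\varphi)\,\mathrm d\nu=0\qquad\text{for }\nu\in\{\mu,\sigma\}.
\end{equation}
For $P=e^{\mathrm i\ang{w,z}}$, the left side is analytic in $w$ on a complex neighborhood of $\R^d$, and its Taylor coefficients at zero vanish.
By Fourier inversion, \eqref{eq:limit} holds for all $P\in C_c^\infty(\R^d)$.
Replacing $P$ by $Pe^{-\varphi}$ shows that $e^{-\varphi}\mu$ and $e^{-\varphi}\sigma$ are invariant under the flow of $V$.
They are thus invariant under the connected Lie group $\mathcal H$ of affine maps generated by all these flows.

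\paragraph{Step 4: conclusion.}
Fix $L$.
By \eqref{eq:reach}, the images of $\{Y\le L\}$ under $z$ lie in compact sets that converge to a compact subset of the orbit $\mathcal Hz_0$.
By Lemma~\ref{lem:local}, the mass of $\{Y>L\}$ under $q_{\theta_D}$ and $|g_D|q_{\theta_D}$ is at most $Ce^{-cL}$.
Hence $\mu$ and $|\sigma|$ are carried by $\mathcal Hz_0$.

An invariant Radon measure on a homogeneous space is unique up to a scalar.
Applying this to $e^{-\varphi}\mu$ and to the positive and negative parts of $e^{-\varphi}\sigma$, we find that $\sigma$ is a multiple of $\mu$.
Its total mass is zero, so $\sigma=0$.
This contradicts $\int u^\top z\,\mathrm d\sigma\ge\varepsilon$. \qed

\section{Proof of Theorem~\ref{thm:zeroone}}\label{app:zeroone}
The image $N\coloneqq t(M)$ is an orbit of the closed group generated by the $R_x$.
It is therefore an embedded submanifold of a sphere, and $t\colon M\to N$ is a Riemannian covering.
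Test functions lift from $N$ to $M$ without changing their efficiency.
So $(5)\Rightarrow(2)$ and $(5)\Rightarrow(3)$ follow from Theorems~\ref{thm:efficient} and~\ref{thm:sm}.
Each of (2) and (3) implies (1).

\paragraph{$(4)\Rightarrow(5)$.}
The Hessian of $f_\xi$ is $\ang{\xi,\mathrm{II}}$, where $\mathrm{II}$ is the second fundamental form.
By (4), the values of $\mathrm{II}$ span the normal space at every point.
The map $R_x$ fixes $t(x)$, acts as $-\Id$ on the tangent space, and satisfies $R_x\mathrm{II}(u,v)=\mathrm{II}(-u,-v)=\mathrm{II}(u,v)$.
Thus $N$ is invariant under the reflection in each of its affine normal spaces.
A compact connected submanifold with this property that lies in no hyperplane is congruent to a real flag manifold \citep{Ferus1980,EH1995}.

\paragraph{$(1)\Rightarrow(4)$.}
Suppose that the gradient and Hessian of $f_\xi$, $\xi\ne0$, vanish at $x_0$.
Translate $t$ so that $t(x_0)=0$.
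Then $N$ lies on a sphere through the origin, so $\ell(y)\coloneqq|y|^2$ agrees on $N$ with a linear function.
We construct members of the family with two separated modes, following \citet{Kuiper1970}, and show that $\F$ cannot detect their relative weight.

Changing the sign of $\xi$ if necessary, assume that $\ang{\xi,y}>0$ somewhere on $N$.
The ratio $\ang{\xi,y}/\ell(y)$ tends to zero as $y\to0$ in $N$.
So it attains a positive maximum $s$ on a compact set $N_1\subset N\setminus\{0\}$.
The linear function $F\coloneqq\ang{\xi,\cdot}-s\ell$ is nonpositive on $N$ and vanishes exactly on $N_1\cup\{0\}$.
Let $y_1$ be a point of $N_1$ nearest to the origin, and put $F_1(y)\coloneqq\ang{y_1,y}-\ell(y)$.
On $N_1\cup\{0\}$, the function $F_1$ is nonpositive and vanishes exactly at $0$ and $y_1$.

Consider the parameter defined by the linear function $\beta^2F+\beta(F_1+\tau\ell)$.
For fixed $\tau$ and $\beta\to\infty$, the law of $t$ puts mass $O(e^{-c\beta})$ outside any neighborhood of the maximizers of $F_1+\tau\ell$ on $N_1\cup\{0\}$.
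This follows by comparison with a ball of radius $\beta^{-2}$ around a maximizer.
The set of maximizers is $\{0\}$ for $\tau<0$, and excludes $0$ for $\tau>0$.
By continuity, there are $\tau_\beta\to0$ for which a fixed small neighborhood of $0$ has mass $1/2$.
Call the resulting parameter $\theta_\beta$.
Its density differs from that for $\tau=0$ by a factor $e^{o(\beta)}$.
Consequently, uniformly over $|\theta-\theta_\beta|\le1$,
\begin{equation}\label{eq:twomodes}
\Var_\theta\ell(t)\ge c,\qquad\mathrm P_\theta(t\notin O)\le C_Oe^{-c_O\beta}\quad\text{for each neighborhood $O$ of }\{0,y_1\}.
\end{equation}

Fix $\F$.
The operators $\A_\theta$ map $\F$ into a fixed finite-dimensional space $\mathcal G$ of analytic functions, and their matrices are affine in $\theta$.
Take a minor of the largest size that does not vanish identically in $\theta$; if there is none, the efficiency is zero.
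Translation preserves the leading homogeneous part of this polynomial.
So every unit ball contains a point at which the minor has absolute value at least $c$.
Choose such a point $\theta$ with $|\theta-\theta_\beta|\le1$.
The nonzero singular values of $\A_\theta$ have product at least $c$, and each is $O(\beta^2)$.
Thus every $g\in\A_\theta\F$ can be written as $\A_\theta v$ with $\norm v_\infty\le C\beta^C\norm g_\infty$.

By analyticity and compactness, there is an order $k$ such that the Taylor polynomial of degree $k$ of any $g\in\mathcal G$, at any point, has norm at least $c\norm g_\infty$.
Also $q_\theta\ge c$ on a ball of radius $\beta^{-2}$ around its maximizer.
Taylor's formula on this ball gives $\norm g_\infty\le C\beta^C\norm g_2$.

Let $\chi$ be smooth on $N$, equal to $0$ near $0$ and to $\ell(y_1)$ near $y_1$.
By \eqref{eq:ibp} and \eqref{eq:twomodes}, uniformly in $g=\A_\theta v$ as above,
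\[
|\E_\theta[g\,\ell(t)]|\le\norm g_2\norm{\ell(t)-\chi(t)}_2+|\E_\theta[v(\chi\circ t)]|
\le\big(o(1)+C\beta^Ce^{-c\beta}\big)\norm g_2 .
\]
Since $\Var_\theta\ell(t)\ge c$, we obtain $\eff(\F,\theta)\to0$. Hence $\eff^*=0$. \qed

\section{Proof of Theorem~\ref{thm:bingham}}\label{app:bingham}
All constants in this appendix are absolute.
By rotation, assume $\theta=\diag(\theta_1,\dots,\theta_p)$ with $\theta_1\ge\dots\ge\theta_p$. Put
\[
\lambda_i\coloneqq\theta_1-\theta_i,\qquad y_i\coloneqq x_i^2,\qquad m_i\coloneqq\E y_i,\qquad w_{ij}\coloneqq\E y_iy_j,
\]
so that $S=\diag(m_i)$.
The Stein identity for $x_ix_j(x_j\partial_i-x_i\partial_j)$ gives
\begin{equation}\label{eq:rot}
m_i-m_j=2(\theta_i-\theta_j)w_{ij}.
\end{equation}
In particular, $m_1=\max_im_i$.

\subsection{Dimension-free moment bounds}
We compare the Bingham law with a truncated Gaussian law.
A related exact representation is known for the complex Bingham law \citep{Kent1994}.
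We use two results on a log-concave probability measure $\nu$ in any dimension.
\begin{itemize}
\item For polynomials of bounded degree and fixed $s\in(0,\infty)$, the $L^s(\nu)$ norm is comparable to the geometric mean $\norm P_0\coloneqq\exp\E_\nu\log|P|$ \citep{Bobkov2000,Carbery2001}.
\item If $\nu$ is invariant under sign changes of the coordinates, then $\Var_\nu(\sum_ia_ix_i^2)\le C\sum_ia_i^2\E_\nu x_i^4$ \citep{Klartag2009}.
\end{itemize}

\begin{lem}\label{lem:moments}
For every affine function $P$ of $y$, we have $\norm P_4\le C\norm P_1$. Moreover,
\[
w_{ij}\asymp m_im_j,\qquad\lambda_im_i\le C,\qquad\Var\Big(\sum_ia_iy_i\Big)\le C\sum_ia_i^2m_i^2 .
\]
\end{lem}
\begin{proof}
Let $\nu$ have density proportional to $\exp(-\sum_{i\ge2}\lambda_ix_i^2)$ on the unit ball of $\R^{p-1}$.
The law of $(x_2,\dots,x_p)$ has density $\rho\propto y_1^{-1/2}$ with respect to $\nu$, where $y_1=1-\sum_{i\ge2}x_i^2$.
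Since $y_1$ is concave, $s\mapsto\nu(y_1>s)$ is log-concave by Pr\'ekopa's theorem.
If $s_0$ is the median of $y_1$, then $\nu(y_1\le s)\le s/s_0$ for $s\le s_0$, and $\nu(y_1>s)\le2^{-s/s_0}$ for $s\ge s_0$.
It follows that $\E_\nu\rho^{3/2}\le C$ and $\E_\nu\rho^{-1}\le C$.
H\"older's inequality gives
\[
c\big(\E_\nu|P|^{s/2}\big)^2\le\E|P|^s\le C\big(\E_\nu|P|^{3s}\big)^{1/3}.
\]
Thus $\norm P_s\asymp\norm P_0$ for $1\le s\le4$ and all polynomials $P$ in $y$ of degree at most two.
This proves the first claim.
It also proves $w_{ij}\asymp m_im_j$, because $\norm\cdot_0$ is multiplicative.
Then \eqref{eq:rot} gives $2\lambda_iw_{1i}\le m_1$, and hence $\lambda_im_i\le C$.

For $P=\sum_{i\ge2}a_iy_i$, we have $\Var P\le\norm{P-\E_\nu P}_2^2\le C\Var_\nu P\le C\sum_{i\ge2}a_i^2m_i^2$.
The remaining term satisfies $\Var(a_1y_1)\le Ca_1^2m_1^2$.
\end{proof}

Sign changes of the coordinates preserve $q_\theta$.
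For diagonal $\xi$, the functions $f_\xi$, $\A_\theta\nabla f_\xi$ and $\A_\theta v_\xi$ are invariant under them.
For $\xi=E_{ij}+E_{ji}$, where $E_{ij}$ is a matrix unit and $i<j$, they transform like $x_ix_j$.
These blocks are mutually orthogonal.
So each efficiency is the minimum over the diagonal block and the one-dimensional off-diagonal blocks.

Given $y_i+y_j$ and the other coordinates, $(y_i-y_j)/(y_i+y_j)=\cos\phi$, where $\phi$ has density proportional to $e^{\kappa\cos\phi}$ for some real $\kappa$.
Its second Fourier coefficient is nonnegative, so
\begin{equation}\label{eq:vm}
\E(y_i-y_j)^2\ge\tfrac12\E(y_i+y_j)^2 .
\end{equation}

\subsection{Score matching}
For a matrix $N$, let $X_N\coloneqq Nx-(x^\top Nx)x$.
Put $f\coloneqq f_\xi$ and $\gamma\coloneqq X_\xi f=2(x^\top\xi^2x-f^2)$.
Then $\nabla f=2X_\xi$, $G(\xi,\xi)=2\E\gamma$ and $\A_\theta X_\xi=\tr\xi-pf+X_\theta f$.
Using \eqref{eq:ibp} and $[X_\xi,X_\theta]=X_{\theta\xi-\xi\theta}$, we get
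\[
\E(\A_\theta X_\xi)^2=p\E\gamma-\E X_\theta\gamma-2\E[x^\top\xi(\theta\xi-\xi\theta)x].
\]
The identity $\E\A_\theta\nabla\gamma=0$ gives $-\E X_\theta\gamma=\frac12\E\Delta\gamma$.
From $\Delta f=2\tr\xi-2pf$, we compute $p\gamma+\frac12\Delta\gamma=2\tr(\xi-f\Id)^2-4\gamma$. Therefore
\begin{equation}\label{eq:U}
U(\xi,\xi)=8\E\tr(\xi-f\Id)^2-8G(\xi,\xi)+4\sum_{i,j}(m_i-m_j)(\theta_i-\theta_j)\xi_{ij}^2 .
\end{equation}

\paragraph{Upper bound.}
Take $\theta=\beta\diag(1,1,0,\dots,0)$ and $\xi=E_{12}+E_{21}$.
As $\beta\to\infty$, the law of $x$ tends to the uniform law on a great circle.
So $\Var f\to1/2$, $G(\xi,\xi)\to2$ and, by \eqref{eq:U}, $U(\xi,\xi)\to4p$.
The efficiency of this block, $G(\xi,\xi)^2/(U(\xi,\xi)\Var f)$, tends to $2/p$.

\paragraph{Lower bound.}
For diagonal $\xi$, normalize $\sum_im_i\xi_i=0$ and take $\eta\coloneqq\diag(\operatorname{sign}\xi_i)$.
By \eqref{eq:U}, $U(\eta,\eta)\le32p$.
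Each product $(\eta_i-\eta_j)(\xi_i-\xi_j)$ is nonnegative, so Lemma~\ref{lem:moments} gives
\[
G(\eta,\xi)=4\sum_{i<j}w_{ij}(\eta_i-\eta_j)(\xi_i-\xi_j)\ge c\sum_im_i|\xi_i|\ge c\sqrt{\Var f_\xi}.
\]
Hence $\Corr(f_\xi,\A_\theta\nabla f_\eta)^2\ge c/p$.

For $\xi=E_{ij}+E_{ji}$, we have $\Var f=4w_{ij}$.
By \eqref{eq:vm}, $4w_{ij}\le\frac12(m_i+m_j)$, so $G(\xi,\xi)=4(m_i+m_j-4w_{ij})\ge2(m_i+m_j)$.
By \eqref{eq:U} and \eqref{eq:rot},
\[
U(\xi,\xi)\Var f\le64w_{ij}+128p\,w_{ij}^2+16(m_i-m_j)^2\le Cp\,(m_i+m_j)^2 .
\]
So this block also has efficiency at least $c/p$.

\subsection{The reweighted estimator}
Put $\Lambda\coloneqq\diag(\lambda_i)$, $N\coloneqq S\xi$ and $\tau\coloneqq\sum_im_i^2\ge m_1^2$.
The field \eqref{eq:white} is tangent to every sphere centered at the origin, so its spherical and Euclidean divergences agree.
Direct differentiation gives
\begin{equation}\label{eq:Av}
\A_\theta v_\xi=a\,b_\xi-a_\xi\,b+x^\top(SN-NS)x,
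\end{equation}
where
\[
a\coloneqq x^\top Sx,\quad a_\xi\coloneqq x^\top Nx,\quad b\coloneqq1-2x^\top\Lambda Sx,\quad b_\xi\coloneqq\tr N-2x^\top\Lambda Nx .
\]
We use Lemma~\ref{lem:moments} repeatedly.
We have $\E a=\tau$, $\norm a_4\le C\tau$ and $\Var b\le C\tau$.
Identity \eqref{eq:rot} gives $\E[y_1b]=\sum_jm_j(m_1-2\lambda_jw_{1j})=\tau$.
Hence $m_1|\E b|\le\tau+Cm_1\sqrt\tau\le C\tau$, and so $\norm b_4\le C\tau/m_1$.

\paragraph{Diagonal block.}
Adding a multiple of $\Id$ to $\xi$ does not change $v_\xi$.
So we normalize $\sum_im_i^2\xi_i=0$ and put $\sigma^2\coloneqq\sum_im_i^2\xi_i^2$. Then
\[
\Var f_\xi\le C\sigma^2,\qquad\E a_\xi=0,\qquad\norm{a_\xi}_4\le Cm_1\sigma,\qquad\norm{b_\xi-\E b_\xi}_4\le C\sigma .
\]
Thus $a_\xi b$ and $a(b_\xi-\E b_\xi)$ have $L^2$ norm at most $C\tau\sigma$.
The last term of \eqref{eq:Av} vanishes, and $\E\A_\theta v_\xi=0$ then forces $\tau|\E b_\xi|\le C\tau\sigma$.
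Hence $\norm{\A_\theta v_\xi}_2\le C\tau\sigma$.
On the other hand,
\[
\E[v_\xi f_\xi]=2\sum_{i<j}m_im_jw_{ij}(\xi_i-\xi_j)^2\ge c\sum_{i<j}m_i^2m_j^2(\xi_i-\xi_j)^2=c\,\tau\sigma^2 .
\]
By \eqref{eq:ibp}, $|\Corr(f_\xi,\A_\theta v_\xi)|\ge c$.

\paragraph{Off-diagonal blocks.}
For $\xi=E_{ij}+E_{ji}$, formula \eqref{eq:Av} becomes
\[
\A_\theta v_\xi=x_ix_j\big\{-2(\lambda_im_i+\lambda_jm_j)\,a-(m_i+m_j)\,b+(m_i-m_j)^2\big\}.
\]
The factor in braces has $L^4$ norm at most $C\tau$.
So $\norm{\A_\theta v_\xi}_2\le C\tau\sqrt{m_im_j}$, while $\Var f_\xi\le Cm_im_j$.
By \eqref{eq:vm},
\[
\tfrac12\E[v_\xi f_\xi]=\sum_{l\ne i,j}m_l(m_iw_{jl}+m_jw_{il})+m_im_j\E(y_i-y_j)^2\ge c\,\tau m_im_j .
\]
Again $|\Corr(f_\xi,\A_\theta v_\xi)|\ge c$, which completes the proof. \qed

\end{document}
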